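# Minimal Anchor Sets for Mixed Membership Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioned tensor methods learn a mixed membership model through a small set of anchor variables that is identifiable on its own. We ask how large such a set must be for an identifiable model with $k$ components, making no rank, separation or genericity assumption. If the moment tensor has a unique real decomposition, $3(k-1)$ anchors suffice, and this bound is exact. If uniqueness holds only among nonnegative decompositions, which is what statistical identifiability means, the worst case is $(1/4+o(1))k^2$. If nonnegative factorization is restricted to third-order moments, no bound exists already for $k=4$. The upper bounds rest on a relative form of the Kruskal–Lovitz–Petrov uniqueness theorem.

## 1 Introduction

In a mixed membership model, each observation of $p$ variables belongs partially to each of $k$ hidden components [1, 2, 3]. The method of moments turns estimation into tensor factorization [4], at a cost that grows quickly with $p$. Tan and Mukherjee [5] make this cost linear in $p$ by factorizing small sub-tensors, all of which share an identifiable set of $O(k)$ *anchor variables*. They also constrain the factors to be nonnegative. The anchors are an input to their method, which leaves open whether an identifiable model always has them.

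Two lines of work bear on this question. The first gives sufficient conditions for identifiability, starting with Kruskal [6]. For generic parameters $O(\log k)$ variables suffice [7], and so do $2k-1$ variables that each separate all components [8]. Lovitz and Petrov [9] generalize Kruskal's theorem by showing that an irreducible ambiguity among $r$ components involves at most $2r-2$ variables. Wang and Yuan [10, 11] refine this for nonnegative decompositions and use it for exact certification. These results bound the size of one ambiguity. An anchor set must exclude all ambiguities at once, including in identifiable models that meet none of the sufficient conditions.

The second line concerns small witnesses. The closest result is due to Gordon and Schulman [12]: if $k$ product distributions are linearly independent, they remain so on some $k-1$ variables. Linear independence is necessary for identifiability, but it is not sufficient. On the negative side, Moitra [13] shows that nonnegative matrix rank is not witnessed by small submatrices.

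In this paper, we determine the worst-case number of anchors for identifiability itself. To our knowledge, this quantity has not been studied. Table 1 gives the answers.

**Table 1.** Worst-case number of variables needed to preserve uniqueness.

| Data used | Real factors | Nonnegative factors |
|---|---|---|
| Joint distribution | $3(k-1)$ (Theorems 3, 5) | $(1/4+o(1))k^2$ (Theorems 4, 6) |
| Third-order block tensor | $3(k-1)$ (elementary) | unbounded for $k=4$ (Theorem 7) |

The bound $3(k-1)$ comes with a selection algorithm that is linear in $p$. The algorithm also merges categories, so the anchor table has at most $8^{k-1}$ cells, and it preserves nonsingularity of the Fisher information. The right column shows that the two ingredients of [5] can conflict: uniqueness that comes from nonnegativity need not survive partitioning.

## 2 Preliminaries

**Notations.** We write $[k]=\{1,\dots,k\}$, $\otimes$ for the outer product, $e_a$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are entrywise. Rank-one tensors are nonzero, and a family may contain repeated members.

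**Tensor basics.** For a nonempty family $I$ of real rank-one tensors, let $V_j(I)$ be the span of their factors in mode $j$, and put
$$D(I)=\sum_j\big(\dim V_j(I)-1\big).$$
The function $D$ is monotone and vanishes on single terms. By submodularity of dimension,
$$D(I\cup J)-D(J)\le D(I)-D(I\cap J)\qquad\text{if } I\cap J\neq\emptyset. \tag{1}$$

A *competitor* of $I$ is a family of at most $|I|$ rank-one tensors that has the same sum and is not a reordering of $I$. We consider three properties.

- The family is *unique* if it has no real competitor.
- A nonnegative family is *nonnegatively unique* if it has no nonnegative competitor.
- The family is *regular* if the tangent spaces at its terms are linearly independent. The tangent space at $x_1\otimes\cdots\otimes x_p$ consists of the tensors $\sum_j x_1\otimes\cdots\otimes\delta_j\otimes\cdots\otimes x_p$.

We use the following elementary facts.

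**(F1)** Single terms have each property, and each property passes to subfamilies. A family lacking a property therefore contains a minimal subfamily lacking it, which we call an *obstruction*. An obstruction has at least two terms.

**(F2)** Each property makes the terms linearly independent. For the first two, a relation $\sum c_h\mathcal X_h=0$ with $\max c_h=1$ would give the shorter decomposition $\sum(1-c_h)\mathcal X_h$. For the third, each term lies in its own tangent space. The terms of a unique family remain independent when one mode is deleted, since otherwise one term could be absorbed into the factors of the others in that mode.

**(F3)** Let $\Lambda$ be a surjective linear map that is injective on $V_j(I)$. Applying $\Lambda$ in mode $j$ preserves uniqueness and regularity of $I$. Indeed, $\Lambda$ has a right inverse $R$ with $R\Lambda=\mathrm{id}$ on $V_j(I)$. Since $R$ is injective, it carries a competitor or a nontrivial tangent relation of the image family back to one of $I$.

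**Matroid union.** Given matroids on a set $\Gamma$ with rank functions $\rho_j$, the matroid union theorem [14, Ch. 42] says that the largest total size of pairwise disjoint sets $B_j$, with $B_j$ independent in the $j$-th matroid, is
$$\min_{X\subseteq \Gamma}\Big(|\Gamma\setminus X|+\sum_j\rho_j(X)\Big). \tag{2}$$

## 3 Identification through Moments

### 3.1 The model

We use the categorical generalized Dirichlet latent variable model (GDLM) of [3, 5], with $k\ge2$. Variable $j$ has $d_j$ categories and a parameter matrix $\theta_j$ whose columns $\theta_{j1},\dots,\theta_{jk}$ are probability vectors. An observation draws $x\sim\mathrm{Dir}(\alpha)$ and then, independently for each $j$, draws $y_j$ from $\theta_jx$. As in the estimators of [5], $\alpha_0=\sum_h\alpha_h$ is known. Put $w_h=\alpha_h/\alpha_0>0$.

A set $S\subseteq[p]$ is *identifying* if the law of $(y_j)_{j\in S}$ determines $\alpha$ and $(\theta_j)_{j\in S}$ up to relabeling, among models with at most $k$ components. The model is *identifiable* if $[p]$ is identifying.

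### 3.2 Moment tensors

For $S\subseteq[p]$, define
$$\mathcal T^S=\sum_{h=1}^k\mathcal X_h^S,\qquad \mathcal X^S_h=w_h\bigotimes_{j\in S}\theta_{jh}.$$
For $|S|=3$ this is a multiple of the estimator $\mathcal M^{jst}$ in [5]. By a formula of Do, Chakraborty, Terhorst and Nguyen [15], $\mathcal T^S$ and the law of $(y_j)_{j\in S}$ are polynomial functions of each other. Appendix A recalls the formula and derives two consequences:

- $S$ is identifying exactly when the family $(\mathcal X_h^S)$ is nonnegatively unique.
- For strictly positive parameters, the Fisher information of the model on $S$ is nonsingular exactly when this family is regular.

We identify a set $I\subseteq[k]$ with its family of terms. We call the model unique or regular on $S$ when the full family is.

### 3.3 Anchors and collapsed tables

Merging two categories of a variable adds two rows of $\theta_j$ and produces another GDLM. A *collapse* is the result of a sequence of merges. A variable merged to one category is dropped. The *width* of a collapse with category counts $d'_j$ is $\sum_j(d_j'-1)$. A collapse of width $m$ retains at most $m$ variables, and its table has at most $2^m$ cells.

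The next lemma shows that anchors determine the rest of the model.

**Lemma 1.** *(a) Each of the three properties passes from $S$ to every superset of $S$. (b) If a collapse is unique, so is the model.*

*Proof.* (a) It suffices to add one variable $j$. Take a decomposition of $\mathcal T^{S\cup\{j\}}$ with at most $k$ terms, real or nonnegative as appropriate. Summing out $j$ shows that its terms are $\mathcal X^S_h\otimes v_h$, and (F2) gives $v_h=\theta_{jh}$.

For regularity, write a tangent vector as $\tau_h\otimes\theta_{jh}+\mathcal X_h^S\otimes\delta_h$, where $\tau_h$ is tangent at $\mathcal X_h^S$ and $\mathbf 1^\top\delta_h=0$. If these vectors sum to zero, summing out $j$ gives $\tau_h=0$ for all $h$. Then (F2) gives $\delta_h=0$.

(b) Any decomposition with at most $k$ terms collapses to the true one. Its terms are therefore $w_h\bigotimes_jv_{jh}$, where $v_{jh}$ and $\theta_{jh}$ have the same collapsed vector $\theta'_{jh}$. Collapsing every variable except $j$ gives
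$$\sum_hw_h(v_{jh}-\theta_{jh})\otimes\bigotimes_{i\ne j}\theta'_{ih}=0.$$
By the last part of (F2), $v_{jh}=\theta_{jh}$. ∎

The *block tensor* of [5] uses third-order moments only. For three disjoint groups of variables, it is a positive multiple of $\sum_hw_h\,a_h\otimes b_h\otimes c_h$, where each factor stacks the vectors $\theta_{jh}$ of one group. With real factors, anchors for this tensor are easy to find. The rows of every $\theta_j$ sum to $\mathbf 1^\top$, so at most $k-1$ variables span the row space of a group. By (F3), keeping only these preserves uniqueness. This argument does not apply to $\mathcal T^S$, where each variable is a separate mode.

## 4 An anchor selection algorithm

In this section, we construct a collapse of width at most $3(k-1)$ from the parameter matrices. We first describe the sets of components that need protection, and then merge categories in a way that leaves those sets intact. Correctness is proved in §5.

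### 4.1 Light sets

Call a nonempty family $I$ *light* if
$$D(I)-D(J)\le 2\,|I\setminus J|\qquad\text{for every nonempty }J\subseteq I. \tag{3}$$
Equivalently, $I$ minimizes $f(J)=D(J)-2|J|$ over its own nonempty subsets.

If $I$ is light and meets $J$, then (1) gives $f(I\cup J)\le f(J)$. Applying this twice shows that the union of two intersecting light sets is light. Hence the maximal light sets partition $[k]$.

This partition can be computed efficiently. Among the nonempty subsets of a union of its blocks, a minimizer of $f$ is light, and the block containing it is also a minimizer. A minimizer of largest size is therefore a block, which we remove before repeating. To find it, minimize $(k+1)f(I)-|I|$ over the sets containing $h$, for each $h$. Each of these problems is a submodular minimization, solvable in strongly polynomial time [14, Ch. 45].

### 4.2 Safe merges

Merging categories $a$ and $b$ of variable $j$ is a linear map whose kernel is spanned by $e_a-e_b$. The merge is *safe* if $e_a-e_b\notin V_j(I)$ for every $I$ that is light after the merge. Here $V_j(I)$ is the span before the merge. It suffices to test the maximal light sets.

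> **Algorithm 1.** SelectAnchors$(\theta_1,\dots,\theta_p)$
>
> 1. Start with an empty list of variables.
> 2. For $j=1,\dots,p$:
>    - Append variable $j$ to the list.
>    - While the model on the listed variables has a safe merge, perform it, and remove any variable left with one category.
> 3. Return the list with its merged categories.

**Theorem 1.** *A model with no safe merge has width at most $3(k-1)$. In particular, this holds for the output of Algorithm 1.*

*Proof.* For each variable $j$ and each pair of categories $a\neq b$, choose a set $I_{jab}$ that is light after the merge and has $e_a-e_b\in V_j(I_{jab})$. A merge never raises $D$ and lowers it by at most one. So before the merge, $I=I_{jab}$ satisfies
$$D(I)-D(J)\le 2|I\setminus J|+1\le 3|I\setminus J|\qquad(\emptyset\ne J\subsetneq I). \tag{4}$$

Regard the sets $I_{jab}$ as the edges of a hypergraph on $[k]$. Grow a connected component $C$ from one vertex by repeatedly adding an edge that meets the current set and is not contained in it. By (1) and (4), adding $s$ vertices raises $D$ by at most $3s$. Thus $D(C)\le3(|C|-1)$.

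Now fix $j$. The vectors $e_a-e_b$ span a space of dimension $d_j-1$. Each lies in $V_j(C)\cap\mathbf 1^\perp$ for some component $C$, and this intersection has dimension $\dim V_j(C)-1$. Therefore
$$\sum_j(d_j-1)\le\sum_j\sum_C\big(\dim V_j(C)-1\big)=\sum_CD(C)\le3(k-1).\qquad∎$$

**Efficiency.** By Theorem 1, the list never has width above $3(k-1)+d_{\max}$, where $d_{\max}=\max_j d_j$. There are fewer than $p\,d_{\max}$ merges in total. The algorithm therefore uses $p\cdot\mathrm{poly}(k,d_{\max})$ arithmetic operations, and it never forms a moment tensor.

## 5 Provable Guarantees

### 5.1 The structure of obstructions

The following theorem applies to arbitrary families of real rank-one tensors.

**Theorem 2.** *Every obstruction to uniqueness or to regularity is light. Every obstruction $I$ to nonnegative uniqueness satisfies*
$$D(I)-D(J)\le|I|+|I\setminus J|\qquad\text{for every nonempty } J\subseteq I. \tag{5}$$

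For uniqueness, the case $|J|=1$ of (3) is the Lovitz–Petrov generalization of Kruskal's theorem [9, Theorem 2]. That case alone would give only $O(k^2)$ in the count of Theorem 1. The linear bound needs (3) for every $J$, so that an obstruction is charged only for its new components.

The proof uses two lemmas. Call a family $E$ *connected* if $\operatorname{span}F\cap\operatorname{span}(E\setminus F)\neq0$ for every nonempty proper subfamily $F$. The first lemma is the ear decomposition argument of [9], started from an arbitrary subfamily.

**Lemma 2.** *If $E$ is a connected family of rank-one tensors and $F\subseteq E$ is nonempty, then*
$$D(E)-D(F)\le\dim\operatorname{span}E-\dim\operatorname{span}F\le|E\setminus F|.$$

*Proof.* Only the first inequality needs proof, and it is trivial for one mode. Consider two modes and $F\ne E$. Choose a minimal $K\subseteq E\setminus F$ whose span contains a nonzero $Z\in\operatorname{span}F$. By minimality, $K$ is linearly independent and $Z=\sum_{a\in K}\gamma_ax_ay_a^\top$ with all $\gamma_a\neq0$. Minimality also shows that adding $K$ to $F$ raises the dimension of the span by at least $|K|-1$.

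Let $c_j=\dim V_j(F\cup K)-\dim V_j(F)$. Let $\bar X$ have as columns the $x_a$ modulo $V_1(F)$, and let $Y$ have columns $y_a$. Then $\bar X\operatorname{diag}(\gamma)Y^\top=0$, so $c_1+\operatorname{rank}Y\le|K|$. The row space of $Z$ is a nonzero subspace of both $V_2(F)$ and the column space of $Y$, so $c_2\le\operatorname{rank}Y-1$. Hence $c_1+c_2\le|K|-1$. Replace $F$ by $F\cup K$, repeat, and sum the inequalities.

For more modes, group all but the last into one mode and apply the two-mode case. The family with the last mode deleted is still connected, because a nonzero tensor common to two spans has a nonzero contraction in that mode. Induction completes the proof. ∎

The second lemma is the usual reduction to an irreducible ambiguity [9, 11].

**Lemma 3.** *An obstruction $I$ to uniqueness, or to nonnegative uniqueness, has a competitor $\mathcal Y_1,\dots,\mathcal Y_\ell$ for which $E=I\cup\{-\mathcal Y_1,\dots,-\mathcal Y_\ell\}$ is connected.*

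*Proof.* Take a shortest competitor of the relevant kind. Since $E$ sums to zero, it suffices to show that no nonempty proper subfamily does. Suppose one does, and let $I'$ be its part in $I$.

If $I'$ is empty or all of $I$, some of the $\mathcal Y_i$ sum to zero. Deleting them gives a shorter competitor. Otherwise the $\mathcal Y_i$ split into decompositions of the sums over $I'$ and $I\setminus I'$. Neither subfamily has a competitor, so these decompositions have at least $|I'|$ and $|I\setminus I'|$ terms. As $\ell\le|I|$, equality holds in both. The $\mathcal Y_i$ are then a reordering of $I$, a contradiction. ∎

*Proof of Theorem 2.* For either kind of uniqueness, take $E$ from Lemma 3 and put $\Gamma=E\setminus J$. Then $|\Gamma|\le|I|+|I\setminus J|$. Lemma 2 gives
$$D(I)-D(J)\le D(E)-D(J)\le|\Gamma|,$$
which proves (5).

*Uniqueness.* We combine (2) with the substitution method for tensor rank (see [16]). Assume $J\ne I$. Define the $j$-th matroid on $\Gamma$ by the factors in mode $j$, taken modulo $V_j(J)$. For $X\subseteq\Gamma$, Lemma 2 with $F=J\cup X$ gives
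$$|\Gamma\setminus X|+\sum_j\rho_j(X)=|\Gamma\setminus X|+D(J\cup X)-D(J)\ge D(E)-D(J).$$
So there are disjoint independent sets $B_j$ with $\sum_j|B_j|\ge D(I)-D(J)$.

Choose a linear map $\Pi_j$ that fixes $V_j(J)$ pointwise and kills the mode-$j$ factors of $B_j$. Apply $\Pi=\bigotimes_j\Pi_j$ to the zero sum over $E$. The terms of $J$ are unchanged, and those of every $B_j$ vanish. The sum over $J$ thus has rank at most $|\Gamma|-\sum_j|B_j|$. Since $J$ is a proper subfamily of an obstruction, this rank is $|J|$. Therefore
$$|J|\le|I|+|I\setminus J|-\big(D(I)-D(J)\big),$$
which is (3).

*Regularity.* By minimality there is a tangent relation $\sum_{h\in I}\tau_h=0$ with every $\tau_h\neq0$. Suppose $I$ is not light. Choose a maximal nonempty $J\subset I$ with $f(J)<f(I)$, and put $K=I\setminus J$. By maximality,
$$D(J\cup K')-D(J)\ge2|K'|+1\qquad(\emptyset\neq K'\subseteq K). \tag{6}$$

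Fix $h\in J$ and write $\tau_h=\sum_jx_1\otimes\cdots\otimes\delta_j\otimes\cdots\otimes x_p$. Put $U_j=V_j(J)$, with one exception: if some $\delta_j$ is not a multiple of $x_j$, choose one such index $j_0$ and enlarge $U_{j_0}$ to contain $\delta_{j_0}$.

Let $\Gamma$ now consist of two copies of each member of $K$. Define the $j$-th matroid by the factors in mode $j$ modulo $U_j$. The enlargement costs at most one dimension, so (6) gives $\sum_j\rho_j(X)\ge|X|$ for all $X\subseteq\Gamma$. By (2), $\Gamma$ splits into independent sets $B_j$. The two copies of a member lie in different sets.

Choose $\Pi_j$ to fix $U_j$ pointwise and to kill the mode-$j$ factors of $B_j$. For $g\in K$, two factors of the term $g$ are killed. Every summand of $\tau_g$ contains at least one of them, so $\Pi\tau_g=0$. For $g\in J$, the tensor $\Pi\tau_g$ is still tangent at the term $g$. Since $J$ is regular, it follows that $\Pi\tau_h=0$.

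This is impossible. If no $j_0$ was chosen, then $\Pi\tau_h=\tau_h\ne0$. Otherwise, reducing $\Pi\tau_h$ modulo $x_{j_0}$ in mode $j_0$ leaves exactly the summand containing $\delta_{j_0}$, which is nonzero. ∎

### 5.2 Real factors

**Theorem 3.** *Algorithm 1 returns a collapse with at most $3(k-1)$ variables and at most $8^{k-1}$ cells. The collapse is unique if and only if the model is unique. If the model is regular, so is the collapse.*

*Proof.* The size bounds follow from Theorem 1. Unread variables can only increase the left side of (3). Hence a merge that is safe for the list is also safe for the whole current model, including the unread variables.

Suppose that the model is unique, or regular, before a safe merge but not after it. Take an obstruction $I$ after the merge. It is light by Theorem 2, so the merge is injective on $V_j(I)$. By (F1) and (F3), $I$ still has the property after the merge, a contradiction. Thus every step preserves both properties. The converse for uniqueness is Lemma 1(b). ∎

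By Lemma 1(b), the retained variables of a unique model also form a unique model with their original categories. The proof of that lemma recovers every $\theta_j$ from the anchor parameters by solving a linear system.

### 5.3 Nonnegative factors

The maps $\Pi_j$ above need not preserve nonnegativity. For statistical identifiability we therefore use (5).

**Theorem 4.** *Every identifiable model has an identifying set of at most $k^2/4+2k$ variables.*

*Proof.* Let $S$ be a minimal identifying set. Write $N(I)$ for the set of $j\in S$ such that $\theta_{jh}$ is not constant over $h\in I$. For each $j\in S$, choose an obstruction $I_j$ to nonnegative uniqueness on $S\setminus\{j\}$. Then $j\in N(I_j)$. Otherwise, tensoring a competitor with the common vector $\theta_{jh}$ would give a competitor on $S$.

A variable that varies on $I$ but not on $J\subseteq I$ contributes at least one to $D(I)-D(J)$. Applying (5) on $S\setminus\{j\}$ and counting $j$ separately gives
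$$|N(I_j)\setminus N(J)|\le|I_j|+|I_j\setminus J|+1\qquad(\emptyset\ne J\subseteq I_j). \tag{7}$$

Let $C$ be a connected component of the hypergraph with edges $I_j$, containing at least one edge. Say it has $c$ vertices and its largest edge has $r$ vertices. Grow $C$ from that edge, on which at most $2r$ variables vary by (7). For intersecting sets we have $N(I\cup J)=N(I)\cup N(J)$. So an edge that meets the current set and adds $s\geq1$ vertices adds at most $r+s+1\le(r+2)s$ variables. Hence
$$|N(C)|\le2r+(r+2)(c-r)=r(c-r)+2c\le c^2/4+2c.$$
Every $j\in S$ lies in some $N(C)$. Summing over components proves the theorem. ∎

## 6 Results on extremal models

We now prove the lower bounds in Table 1. All variables in this section are binary. Put $u=(1/2,1/2)$ and $v=(1/3,2/3)$. Weights are given up to normalization.

### 6.1 A model that needs $3(k-1)$ anchors

**Theorem 5.** *There is a strictly positive, unique and regular model on $3(k-1)$ variables such that no proper subset of the variables is identifying or regular.*

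*Proof.* Give each component $h<k$ three variables on which it equals $v$ while all other components equal $u$. Every nonempty $I$ has $D(I)\ge3(|I|-1)$, so only singletons are light. By Theorem 2 the model is unique and regular.

Delete a variable belonging to $h$. Components $h$ and $k$ now differ in only two variables, where their sum is a positive $2\times2$ matrix. Splitting this matrix into its two rows gives a nonnegative competitor. Also, their tangent spaces in these two variables are three-dimensional subspaces of $\mathbb R^4$, so they are dependent. Both failures persist after tensoring with the common factors. Lemma 1(a) covers smaller subsets. ∎

If each of three groups receives one variable of every $h<k$, the block tensor has factor matrices of rank $k$ and is unique [6]. The competitors above also give competitors for its sub-tensors. So the elementary bound of §3.3 is exact as well.

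### 6.2 A model that needs quadratically many anchors

**Theorem 6.** *For every $k\ge4$ there is a strictly positive, identifiable and regular model in which every identifying set has at least $k^2/4-O(k\log^4k)$ variables.*

The construction starts from a core that is nonnegatively unique, but whose sum has a much shorter nonnegative decomposition once a uniform background is added. Any further component can supply this background unless many variables distinguish it from the core.

We use the telescoping identity
$$\bigotimes_{j=1}^ma_j-\bigotimes_{j=1}^mb_j=\sum_{j=1}^m b_1\otimes\cdots\otimes b_{j-1}\otimes(a_j-b_j)\otimes a_{j+1}\otimes\cdots\otimes a_m. \tag{8}$$
Its right side is a sum of at most $m$ nonnegative rank-one tensors when $a_j\ge b_j\ge0$. The next lemma is related to the moment-matching mixtures of Chen and Moitra [17].

**Lemma 4.** *For every $r\ge2$ there is a strictly positive, identifiable and regular model with $r$ components of weight one on $n=O(\log r)$ variables, whose tensor $\mathcal G$ has the following property. For some $\lambda>0$, the tensor $\mathcal G+\lambda u^{\otimes n}$ is a sum of at most $L=O(\log^4r)$ nonnegative rank-one tensors.*

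*Proof.* Let $t=\lceil\log_2r\rceil$, let $q$ be least with $2^q\ge t+q+1$, and put $n=t+q$. Then $2^q=O(t)$. Take a binary parity-check matrix $[H\mid I_q]$ with $n$ distinct nonzero columns. It defines a shortened Hamming code $C$ of minimum distance at least three, whose first $t$ bits are free. Let $C_r$ consist of the $r$ codewords whose first $t$ bits represent $0,\dots,r-1$. With $b_0=(1-\eta,\eta)$ and $b_1=(\eta,1-\eta)$, define
$$\mathcal G_\eta=\sum_{x\in C_r}b_{x_1}\otimes\cdots\otimes b_{x_n}.$$

*Regularity.* At $\eta=0$, the tangent space at the term $x$ is the coordinate subspace of the Hamming ball of radius one around $x$. These balls are disjoint. So the model is regular at $\eta=0$, and by continuity for small $\eta$.

*Identifiability.* The support of a nonnegative rank-one tensor is a subcube, and the only subcubes inside $C_r$ are points. Hence the model is identifiable at $\eta=0$.

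Suppose it has nonnegative competitors along a sequence $\eta\to0$. Write each competitor using probability vectors and $r$ nonnegative weights summing to $r$, padding with zero weights if necessary. By compactness, a subsequence converges to a decomposition of $\mathcal G_0$. After relabeling, the limit is the true parameter at $\eta=0$. By regularity the parametrization is an immersion there, so it is injective on a neighborhood. For small $\eta$, both the competitor and the true parameter lie in that neighborhood, a contradiction. Fix a small $\eta>0$ and put $\mathcal G=\mathcal G_\eta$.

*The short decomposition.* The indicator of $C$ is $2^{-q}\sum_{y\in C^\perp}\prod_j(-1)^{x_jy_j}$. The integers below $r$ form a disjoint union of at most $t$ subcubes. So $\mathcal G_0$ has real rank at most $t2^q$. The same holds for $\mathcal G$, which is obtained from $\mathcal G_0$ by a linear map in each mode.

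A real rank-one tensor $\bigotimes_jz_j$ is the coefficient of $s^n$ in $\bigotimes_j(u+sz_j)$. Interpolating at $n+1$ small values of $s$ expresses it as a linear combination of $n+1$ positive rank-one tensors. Thus $\mathcal G$ is a signed sum of at most $t2^q(n+1)$ positive rank-one tensors.

To each negative term add a large multiple of $u^{\otimes n}$, and apply (8) to obtain at most $n$ nonnegative terms. Add one more copy of $u^{\otimes n}$ so that $\lambda>0$. This proves the lemma with $L=t2^qn(n+1)+1$. ∎

*Proof of Theorem 6.* Take the core of Lemma 4 with $r=\lfloor k/2\rfloor$. Add $k-r$ outer components, each of weight $W=4^k\lambda$ and equal to $u$ on the core variables. Give each outer component a block of $2k$ new variables, on which it equals $v$ while all other components equal $u$.

By Theorem 2 with $|J|=1$, any obstruction $I$ to nonnegative uniqueness or regularity has $D(I)\le2k-1$. A set with at least two members that contains an outer component has $D\ge2k$. So every obstruction lies in the core, which has none by Lemmas 4 and 1(a). The model is therefore identifiable and regular.

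Let $S$ be identifying. We count only its block variables, so by Lemma 1(a) we may assume that it contains all core variables. Suppose it contains $m$ variables from the block of an outer component $g$. Apart from common factors $u$, the core and $g$ sum to
$$\mathcal G\otimes u^{\otimes m}+Wu^{\otimes n}\otimes v^{\otimes m}
=(\mathcal G+\lambda u^{\otimes n})\otimes u^{\otimes m}+\lambda u^{\otimes n}\otimes\big(4^kv^{\otimes m}-u^{\otimes m}\big).$$
For $1\le m\le2k$ we have $4^{k/m}v\ge2v\ge u$, so (8) applies to the last bracket. For $m=0$ the bracket is a positive scalar.

These $r+1$ terms thus have a nonnegative decomposition with at most $L+m+1$ terms. By (F1), $m\ge r-L$. This holds for every block, so the number of block variables in $S$ is at least
$$(k-r)(r-L)=k^2/4-O(k\log^4k).\qquad∎$$

By Theorem 3, this same model has a collapse on at most $3(k-1)$ variables with nonsingular Fisher information. On that collapse the true parameter is locally identifiable, so a check of the information matrix would not reveal the failure.

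### 6.3 Third-order moments

The last example concerns nonnegative factorization of the block tensor, as performed in [5]. The idea of a moving polygon that only many constraints together can exclude comes from Moitra's fragile instances of nonnegative rank [13].

**Theorem 7.** *For every odd $n\ge5$ there is a model with $k=4$ and three groups of $n+3$ binary variables such that:*

1. *the decomposition of the block tensor is nonnegatively unique;*
2. *on any nonempty set $S$ of fewer than $n/4$ variables, infinitely many models share its moments $\mathcal T^B$ for all $B\subseteq S$ with $|B|\le3$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\Omega$ be the convex polygon whose $n+3$ vertices are the $n$-th and the fourth roots of unity. The only square among these vertices is $\{\pm1,\pm i\}$. Any other would be disjoint from it, and would therefore contain two opposite $n$-th roots, which is impossible for odd $n$.

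Write the inequality of an edge $e$ as $\langle\nu_e,z\rangle\le \kappa_e$, with $|\nu_e|=1$ and $0<\kappa_e<1$. Put $\ell_e(z)=(\kappa_e-\langle\nu_e,z\rangle)/2$, which is less than one on the unit disk. The four components are the points $z_h=i^h$, with equal weights. Each group has one variable for each edge, with $\theta_{eh}=(\ell_e(z_h),1-\ell_e(z_h))$.

*Part 1.* Each stacked factor is $A(1,z_h)$ for an injective linear map $A$ on $\mathbb R^3$. A vector $A(t,z)$ is nonnegative and nonzero exactly when $t>0$ and $z/t\in\Omega$. The block tensor is a positive multiple of $A^{\otimes3}\mathcal Q$, where $\mathcal Q=\frac14\sum_h(1,z_h)^{\otimes3}$.

In terms of matrix units, the slices of $\mathcal Q$ are $Q_0=\operatorname{diag}(1,\frac12,\frac12)$ and $Q_a=\frac12(E_{0a}+E_{a0})$ for $a=1,2$. If $\mathcal Q$ had rank at most three, $Q_1Q_0^{-1}$ and $Q_2Q_0^{-1}$ would be simultaneously diagonalizable. Their two products are $\frac12E_{12}$ and $\frac12E_{21}$, so they do not commute. Hence the rank is four.

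In a decomposition of minimum length, the terms remain independent after deleting a mode, by the argument in (F2). All factors therefore lie in the column spaces of the unfoldings, and so in the range of $A$. A nonnegative decomposition with at most four terms thus corresponds to
$$\mathcal Q=\sum_{h=1}^4\omega_h(1,a_h)\otimes(1,b_h)\otimes(1,c_h),\qquad\omega_h>0,\quad a_h,b_h,c_h\in\Omega.$$
The slice $Q_0$ gives $\sum\omega_h=1$ and $\sum\omega_h\langle a_h,b_h\rangle=1$. Since $\Omega$ lies in the unit disk, $a_h=b_h$ lies on the unit circle and is a vertex of $\Omega$. By symmetry $c_h=a_h$.

The entries of $\mathcal Q$ now give $\sum_h\omega_ha_h^m=0$ for $m=1,2,3$. So the $4\times4$ matrix $(\sqrt{\omega_h}\,a_h^m)_{0\le m\le3,\,h}$ has orthonormal rows and is unitary. Orthonormality of its columns says that $\omega_h=1/4$ and that the $a_h$ form a square. This square must be $\{\pm1,\pm i\}$.

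*Part 2.* Polynomials of degree at most three have the same average over every rotated square $\{e^{i\varphi}z_h\}$. The rotated square gives valid probabilities for a variable with edge $e$ unless one of its vertices lies on the arc cut off by $e$. This arc has length at most $2\pi/n$. The angles $\varphi\in(0,\pi/2)$ excluded by $S$ therefore have measure at most $2\pi|S|/n<\pi/2$. The remaining angles give infinitely many parameter values with the same moments of order at most three. ∎

Part 1 implies that the model is identifiable. By Theorem 4, the joint distribution of some twelve variables identifies it, while third-order moments require a number of variables proportional to $p$.

## 7 Conclusions

We determined how many anchor variables a mixed membership model can require. Real uniqueness and nonsingular Fisher information are both witnessed by $3(k-1)$ variables, and no smaller bound holds. Statistical identifiability requires $(1/4+o(1))k^2$ variables in the worst case. Nonnegative uniqueness of the third-order block tensor has no witness of bounded size.

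These results concern exact moments with known $\alpha_0$. Algorithm 1 takes the parameter matrices as input, and we give no bound on the conditioning of its output. The lower-order term in the quadratic bound remains open. So does the question of whether Theorem 7 holds for strictly positive models.

## A Dirichlet Moments of All Orders

Write $(a)_m=a(a+1)\cdots(a+m-1)$. For $x\sim\mathrm{Dir}(\alpha)$, Lemma 1 of [15] states that
$$(\alpha_0)_{|S|}\,\mathbb E\big[x^{\otimes S}\big]=\sum_\pi\bigotimes_{B\in\pi}\Big((|B|-1)!\sum_h\alpha_he_h^{\otimes B}\Big),$$
where $\pi$ ranges over the set partitions of $S$. Let $\mathcal P^S$ be the probability table of $(y_j)_{j\in S}$. Applying $\theta_j$ in mode $j$ gives
$$(\alpha_0)_{|S|}\,\mathcal P^S=\sum_\pi\bigotimes_{B\in\pi}\big(\alpha_0(|B|-1)!\,\mathcal T^B\big).$$

Each $\mathcal T^B$ is a marginal of $\mathcal T^S$, so $\mathcal P^S$ is a polynomial in $\mathcal T^S$. Solving for the one-block term and using induction on $|S|$ shows that $\mathcal T^S$ is a polynomial in $\mathcal P^S$. Neither polynomial depends on $k$. Every nonnegative decomposition of $\mathcal T^S$ normalizes to weights and probability vectors, and hence defines a GDLM. This proves the first consequence in §3.2.

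By the chain rule in both directions, the Jacobians of $\mathcal P^S$ and $\mathcal T^S$ with respect to the parameters have the same kernel. A tangent vector at $\mathcal X_h^S$ corresponds to exactly one variation of $w_h$ and the $\theta_{jh}$ that keeps the column sums fixed. In a tangent relation, summing all entries shows that the variations of the weights add to zero. So the kernel is trivial exactly when the family is regular. When $\mathcal P^S$ is positive, this kernel is also the kernel of the Fisher information, which proves the second consequence.
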